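# Limits to the identification of consideration sets by minimal attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A choice with limited attention may be explained by many attention filters, and a natural remedy is to keep only those that cannot be shrunk. We measure the ambiguity that survives when the choices from all menus of an $n$-item set are observed. Among choices that depart from rationality on at most $t\ge1$ menus, the largest number of surviving filters is
$$\Big((1+o(1))\frac{n}{2e\ln n}\Big)^{(1-4^{-t})2^n}.$$
The same expression with exponent $2^n$ counts all attention filters. Doubly exponentially many filters survive for all but a doubly exponentially small fraction of choices with limited attention. In an explicit example, doubly exponentially many survive even if every consideration set must have the least possible cardinality.

## Introduction

In the model of Masatlioglu, Nakajima, and Ozbay (2012), a decision maker (DM) selects the best item among those she notices, and the removal of an unnoticed item does not alter what she notices. Her consideration sets are generally not determined by her choices. Carpentiere and Petralia (2023) propose to resolve this indeterminacy by parsimony. Every explanation must include in each consideration set the chosen item and the items whose removal changes the choice. They characterize the choices for which these items alone form an explanation, which is then the least one.

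This paper asks how far parsimony can be taken. Call an attention filter *irreducible* for a choice if it explains the choice and no smaller filter does. Irreducible filters exist for every choice with limited attention. If they were always few, or similar to each other, the method of Carpentiere and Petralia would extend to the whole model with a small loss of precision.

We show that this fails after a single mistake. If the DM is rational except on the menu formed by her two best items, her irreducible filters contain a copy of every attention filter on $n-11$ items (Theorem 1). Our main result bounds the number of irreducible filters of any choice with limited attention. The bound is attained, up to a factor $e^{o(2^n)}$, whenever the DM misses her best item only in menus with at most $n/4$ items (Theorem 2). This yields the worst case for every number of mistakes, and the number of all attention filters. Finally, a least filter exists only for a doubly exponentially small share of the model (Theorem 3), and counting considered items instead of comparing sets does not restore uniqueness (Theorem 4).

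*Related literature.–* The closest work is Section 4 of Carpentiere and Petralia (2023). It gives a choice on three items to which their method does not apply, but does not study the minimal explanations of such choices. Masatlioglu, Nakajima, and Ozbay (2012) determine which items are considered in every explanation. Geng (2022) and Freer and Nosratabadi (2022) restrict the size of consideration sets from above and from below, respectively. Akgün and Gerasimou (2026) enumerate by computer the explanations of experimental data on four and five items, and select those with the largest consideration sets. We study the opposite selection, for any number of items.

We also contribute to the enumeration of choice rules, studied by Echenique (2007) for substitutable rules and by Giarlotta, Petralia, and Watson (2022) for models of bounded rationality. Every partition of the family of menus into intervals defines an attention filter. Alon, Balogh, and Potapov (2024) place the number of partitions of the $n$-cube into subcubes between $(n/e)^{2^{n-1}}$ and $(n+1)^{2^{n-1}}$. They also construct doubly exponentially many partitions that are irreducible in a related but different sense. By Corollary 2 below, the number of attention filters is roughly the square of the number of these partitions. We know of no earlier asymptotic count of attention filters, or of the irreducible filters of a choice.

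Section 1 collects preliminaries. Section 2 introduces irreducible filters and analyzes a single mistake. Section 3 counts irreducible filters. Section 4 deals with typical choices and with least cardinality. Proofs are collected in the Appendix.

## 1. Preliminaries

Let $X$ be a set of $n$ items, and let $\mathscr X$ be the family of its nonempty subsets, called *menus*. A *choice function*, or *choice*, is a map $c\colon\mathscr X\to X$ with $c(A)\in A$. We write $xy$ for $\{x,y\}$, $A\setminus x$ for $A\setminus\{x\}$, and so on. A choice is *rationalizable* if $c(A)=\max(A,\rhd)$ for some linear order $\rhd$ and all $A$.

**Definition 1** (Masatlioglu, Nakajima, and Ozbay, 2012). An *attention filter* is a map $\Gamma\colon\mathscr X\to\mathscr X$ such that $\Gamma(A)\subseteq A$, and $\Gamma(A\setminus y)=\Gamma(A)$ for all $y\in A\setminus\Gamma(A)$. If $\rhd$ is a linear order and $c(A)=\max(\Gamma(A),\rhd)$ for all $A$, then $(\Gamma,\rhd)$ is an *explanation* of $c$, $\Gamma$ is a *filter for* $c$, and $c$ is a *choice with limited attention*.

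Write $\Gamma'\le\Gamma$ if $\Gamma'(A)\subseteq\Gamma(A)$ for all $A$. Given $c$ and $\rhd$, let
$$S_A=\{y\in A\setminus c(A): c(A\setminus y)\ne c(A)\},\qquad \Gamma_\rhd(A)=A\setminus\{y: y\rhd c(A)\}.$$
The following facts are elementary. The last inclusion in (i) is Lemma 9 of Carpentiere and Petralia (2023), and the filter $\Gamma_\rhd$ appears in Giarlotta, Petralia, and Watson (2023).

**Lemma 1.** *Let $c$ be a choice.*

(i) *If $\Gamma$ is a filter for $c$ and $\Gamma(A)\subseteq B\subseteq A$, then $\Gamma(B)=\Gamma(A)$ and $c(B)=c(A)$. Hence $S_A\cup c(A)\subseteq\Gamma(A)$.*

(ii) *If $\Gamma'\le\Gamma$ are filters for $c$, then $\Gamma'(A)=\Gamma'(\Gamma(A))$. Moreover, $\Gamma'(A)\subseteq\Gamma(B)$ whenever $\Gamma'(A)\subseteq B\subseteq A$.*

(iii) *The choice $c$ has an explanation with preference $\rhd$ if and only if*
$$c(A\setminus y)=c(A)\quad\text{whenever } y\in A \text{ and } y\rhd c(A).\tag{1}$$
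*In this case $(\Gamma_\rhd,\rhd)$ is an explanation.*

Asymptotic notation refers to $n\to\infty$, and all error terms are bounded by functions of $n$ alone. We write $a\approx b$ if $|\ln a-\ln b|=o(2^n)$.

## 2. Irreducible attention

**Definition 2.** A filter $\Gamma$ for $c$ is *irreducible* if no other filter $\Gamma'$ for $c$ satisfies $\Gamma'\le\Gamma$. We denote by $I(c)$ the number of irreducible filters for $c$.

Every filter for $c$ lies above an irreducible one. Thus $I(c)=1$ exactly when $c$ has a least filter. Carpentiere and Petralia (2023) say that $c$ is a *choice with minimal limited attention* if $A\mapsto S_A\cup c(A)$ is a filter for $c$. By Lemma 1(i), such choices have $I(c)=1$. They include all rationalizable choices.

We now alter a rationalizable choice on one menu.

**Example 1.** Let $u\rhd v$ be the two best items of a linear order $\rhd$. Set $c^*(uv)=v$, and $c^*(A)=\max(A,\rhd)$ for all other menus. This choice satisfies (1).

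For $X=\{u,v,z\}$, it is the choice in Example 2 of Carpentiere and Petralia (2023). Here $S_X=\{z\}$, and there are two irreducible filters:
$$\Gamma_1(uvz)=\Gamma_1(uz)=uz,\qquad\qquad \Gamma_2(uvz)=uvz,\quad\Gamma_2(uz)=u.$$
On the other menus both contain only the chosen item.

In this example, attention can be saved in one menu only by spending it in another. On larger ground sets such trade-offs can protect any pattern of attention.

**Theorem 1.** *Let $Y\subseteq X\setminus uv$ be a nonempty set of at most $n-11$ items, and let $\Delta$ be any attention filter on $Y$. There is an irreducible filter $\Gamma$ for $c^*$ such that $\Gamma(u\cup B)=u\cup\Delta(B)$ for every nonempty $B\subseteq Y$.*

In one irreducible explanation the DM notices two items in each of these menus, and in another she notices everything in each of them. Had she selected $u$ from $uv$, the experimenter would have concluded that she always notices a single item.

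## 3. The number of irreducible filters

### 3.1 Unstable items

**Definition 3.** An item $x$ is *unstable* for $c$ if $x=c(A)$ for some menu $A$ with $S_A\neq\varnothing$. We denote by $w(c)$ the number of menus whose chosen item is unstable.

One violation of rationality makes an item unstable, and then $w(c)$ counts all the menus in which that item is selected. Let
$$\Lambda_n=\frac{n}{2e\ln n}.$$

**Theorem 2.** *Let $c$ be a choice with limited attention.*

(i) $\ln I(c)\le w(c)\ln\Lambda_n+o(2^n)$.

(ii) *Suppose that $c$ has an explanation whose preference $\rhd$ satisfies $c(A)=\max(A,\rhd)$ whenever $|A|>n/4$. Then $I(c)\approx\Lambda_n^{\,w(c)}$.*

Under the hypothesis of (ii), neither the number nor the form of the anomalies matters at this precision. It only matters which items they involve. For instance, $u$ is the only unstable item of $c^*$, so $I(c^*)\approx\Lambda_n^{2^{n-1}}$.

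The lower bound comes from filters that overlook exactly one item in most of the $w(c)$ menus. The overlooked item can be selected independently in each of these menus. An attempt to overlook a second item spreads through the submenus until it contradicts the anomaly.

### 3.2 Choices with few mistakes

Following Houtman and Maks (1985), say that $c$ *has at most $t$ mistakes* if it differs from some rationalizable choice on at most $t$ menus. Let $M(n,t)$ be the maximum of $I(c)$ over the choices with limited attention on $n$ items that have at most $t$ mistakes. The mistakes may occur in menus of any size. We know that $M(n,0)=1$.

**Corollary 1.** *Uniformly for $t\ge1$, $\;M(n,t)=\big((1+o(1))\Lambda_n\big)^{(1-4^{-t})2^n}$.*

This should be compared with the number of filters that are possible before any choice is observed.

**Corollary 2.** *The number of attention filters on $n$ items is $\big((1+o(1))\Lambda_n\big)^{2^n}$.*

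Thus, after one mistake, complete data and irreducibility together may leave undetermined three quarters of the bits needed to describe an arbitrary attention filter. With $\lceil\log_2\ln n\rceil$ mistakes, they may reduce the number of candidate filters only by a factor $e^{o(2^n)}$.

## 4. Obstacles to unique identification

One may hope that the choices above are exceptional, or that a stronger notion of parsimony removes the problem. We examine both possibilities.

### 4.1 Typical choices

**Theorem 3.** *There is $\varepsilon>0$ such that, for all large $n$, the inequality $I(c)\ge2^{\varepsilon2^n}$ holds for all but a fraction at most $2^{-\varepsilon2^n}$ of the choices with limited attention on $X$.*

Hence, however the axioms of minimal limited attention are weakened, a class of choices that have a least filter covers at most a fraction $2^{-\varepsilon2^n}$ of the model.

The rationalization theory of Cherepanov, Feddersen, and Sandroni (2013) behaves differently. Carpentiere and Petralia (2023, Lemma 10 and Theorem 4) show that every choice consistent with its ordered version has a least psychological constraint. By Theorem 3, the analogous statement for limited attention is false for almost all choices.

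### 4.2 Consideration sets of least cardinality

A stronger requirement is that $|\Gamma(A)|\le|\Gamma'(A)|$ for every menu $A$ and every filter $\Gamma'$ for $c$. Call such a filter *smallest*. A smallest filter is irreducible, and it minimizes every cost that is increasing in the sizes of the consideration sets.

**Theorem 4.** *Let $n\ge4$, and fix a linear order $\rhd$. Let $c^\circ$ select the second best item of $A$ if $|A|\equiv2\pmod 3$, and the best item otherwise. Then $c^\circ$ is a choice with limited attention, all its irreducible filters are smallest, and*
$$I(c^\circ)=\prod_{j=3,6,9,\dots}j^{\binom{n-1}{j}}=\Big((1+o(1))\frac n2\Big)^{2^n/6}.$$

Therefore no criterion based on the sizes of consideration sets can discriminate among these filters. Table 1 summarizes the counts.

| Choice with limited attention | Number of irreducible filters |
|---|---|
| With minimal limited attention | $1$ |
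| $c^*$, with one mistake in a binary menu | $\approx\Lambda_n^{2^{n-1}}$ |
| Worst case with at most $t\ge1$ mistakes | $\approx\Lambda_n^{(1-4^{-t})2^n}$ |
| All but a fraction $2^{-\varepsilon2^n}$ | at least $2^{\varepsilon2^n}$ |
| $c^\circ$ | $\approx(n/2)^{2^n/6}$, all smallest |

*Table 1. The first row is due to Carpentiere and Petralia (2023). The number of all attention filters is $\approx\Lambda_n^{2^n}$.*

Two rates remain open. For a typical choice, we only know that the order of $\ln I(c)$ lies between $2^n$ and $2^n\ln n$. For smallest filters, Corollary 2 shows that the exponent in Theorem 4 is optimal only up to a factor of six.

## Appendix: proofs

Throughout, $N=2^n$ and $L=\ln n$. In asymptotic arguments $n$ is sufficiently large. We use the inequality of Hoeffding (1963): a sum of $m$ independent $\{0,1\}$-valued variables falls at least $s$ below its mean with probability at most $e^{-2s^2/m}$.

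***Proof of Lemma 1.*** For (i), remove the items of $A\setminus B$ one at a time. For (ii), apply (i) to $\Gamma'$. The chain $\Gamma'(A)\subseteq\Gamma(A)\subseteq A$ gives the first claim, and $\Gamma'(A)=\Gamma'(B)\subseteq\Gamma(B)$ gives the second. For (iii), an item better than $c(A)$ cannot be considered in $A$, so (1) is necessary. Conversely, (1) implies that $\Gamma_\rhd$ is an attention filter, and $c(A)$ is the best item of $\Gamma_\rhd(A)$. ∎

***Proof of Theorem 1.*** Take nine distinct items $z_{ij}\in X\setminus(Y\cup uv)$, with $i\in\{0,1,2\}$ and $j\in\{1,2,3\}$. Congruences are modulo 3. Call $B\subseteq Y$ *fixed* if it is nonempty and $\Delta(B)=B$. Set $\Gamma(uv)=v$ and, for nonempty $B\subseteq Y$,

(a) $\Gamma(u\cup B)=u\cup\Delta(B)$;

(b) $\Gamma(uv\cup B)=u\cup B$ if $B$ is fixed;

(c) $\Gamma(uz_{ij}\cup B)=u\cup B$ if $B$ is fixed and $|B|\equiv i$;

(d) $\Gamma(uz_{ij}\cup B)=uz_{ij}\cup(B\setminus b_j)$ if $|B|\equiv i-1$ and $|B|\ge j$, where $b_j$ is the $j$th best item of $B$.

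Set $\Gamma(A)=A$ on all other menus.

The filter condition holds at the menus in (a) because $\Delta$ is an attention filter. At $uv$ and in (b)–(d), one item is omitted, and the resulting menu is fully considered. In (d) this is because $|B\setminus b_j|\equiv i-2$. Hence $(\Gamma,\rhd)$ explains $c^*$.

Let $\Gamma'\le\Gamma$ be an irreducible filter for $c^*$. Every value of $\Delta$ is fixed. So, by Lemma 1(ii), it suffices to prove $\Gamma'(u\cup K)=u\cup K$ for every fixed $K$.

Suppose instead that $\Gamma'(u\cup K)=u\cup J$ with $J\subsetneq K$. Choose $B$ such that
$$J\subseteq B\subsetneq K,\qquad |B|\equiv|K|-1,\qquad |B\setminus J|\le2,$$
and let $i\equiv|K|$. For each $j$, rule (c) and Lemma 1(ii) give $\Gamma'(uz_{ij}\cup K)=u\cup J$, and then $J\subseteq\Gamma(uz_{ij}\cup B)$. By (d), the best $\min\{3,|B|\}$ items of $B$ lie outside $J$. Since $|B\setminus J|\le2$, this forces $J=\varnothing$.

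Now (b) gives $\Gamma'(uv\cup K)=\Gamma'(u\cup K)=u$. Lemma 1(i) yields $c^*(uv)=u$, a contradiction. ∎

***Proof of Theorem 2(i).*** We first prove a counting lemma. The *cells* of an attention filter $\Gamma$ are the nonempty families of the form $\{A:\Gamma(A)=K\}$.

**Lemma 2.** *Let $\mathscr W$ be a family of $w$ menus. The attention filters for which $\mathscr W$ is a union of cells have at most $\exp(w\ln\Lambda_n+o(N))$ distinct restrictions to $\mathscr W$.*

*Proof.* Let $\Gamma$ be such a filter. All menus mentioned in this proof are required to lie in $\mathscr W$. The *depth* of $A$ is $|A\setminus\Gamma(A)|$. Let $d(B)$ be the number of menus $B\cup z$, with $z\notin B$, that lie in the cell of $B$ and have depth at most $L^2$. A menu of depth $j\le L^2$ is counted $j$ times, so $\sum_Bd(B)\le L^2N$.

Call $B$ *heavy* if $d(B)>n/L^4$. The family $\mathscr H$ of heavy menus has at most $L^6N/n$ members, so there are $e^{o(N)}$ possibilities for it. Call $B$ a *hub* if $\Gamma(B)=B$, or if $\Gamma(B)=\Gamma(B\setminus y)$ for some $y\in B$ such that $B\setminus y$ is heavy. Let $\mathscr T$ be the family of hubs.

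Fix $\mathscr H$ and $\mathscr T$, and reveal the values $\Gamma(A)$ in a fixed order of nondecreasing $|A|$. For each $A$ we give a list that contains $\Gamma(A)$ and depends only on $\mathscr H$, $\mathscr T$, and the values already revealed. Let $s(A)$ be its length.

If $A$ is a hub, list $A$ and the values $\Gamma(A\setminus y)$ with $A\setminus y$ heavy. Then
$$\sum_{A\in\mathscr T}s(A)\le N+n|\mathscr H|\le2L^6N.\tag{2}$$

If $A$ is not a hub, list the following sets, where $y,z$ denote distinct items of $A$:

1. $\Gamma(A\setminus y)$, whenever $A\setminus y$ is a hub;
2. $\Gamma(G)$, whenever $G=A\setminus yz$ is not heavy and both $G\cup y$ and $G\cup z$ are counted by $d(G)$;
3. every $K\subset A$ such that $|A\setminus K|>L^2$ and $\Gamma(A\setminus y)=K$ for all $y\in A\setminus K$.

This list contains $\Gamma(A)$. If $A$ has depth one, then $\Gamma(A)$ is a hub and case 1 applies. If the depth exceeds $L^2$, case 3 applies. Otherwise take distinct $y,z\in A\setminus\Gamma(A)$. If $A\setminus yz$ is heavy, then $A\setminus y$ is a hub and case 1 applies. If not, case 2 applies.

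Let $m=n/2+n^{2/3}$. At most $Ne^{-2n^{1/3}}$ menus $B$ have $n-|B|>m$. So case 1 contributes at most $m|\mathscr T|+N$ entries over all $A$. Case 2 contributes at most $\sum_{G\notin\mathscr H}d(G)^2\le nN/L^2$. In case 3 the sets $A\setminus K$ are pairwise disjoint for each $A$, so it contributes at most $nN/L^2$. Therefore
$$\sum_{A\notin\mathscr T}s(A)\le m|\mathscr T|+3nN/L^2.\tag{3}$$

For all $s,\mu>0$ we have $\ln s\le\ln\mu-1+s/\mu$. Use this with $\mu=L^7$ for hubs, and with $\mu=\lambda:=m/(L-10\ln L)$ for the other menus. By (2) and (3),
$$\sum_A\ln s(A)\le(w-|\mathscr T|)(\ln\lambda-1)+|\mathscr T|(L-3\ln L)+8N/L.$$
Now $\ln\lambda\ge L-\ln L-\ln2$, and $\ln\lambda-1=\ln\Lambda_n+o(1)$. Hence
$$\prod_As(A)\le L^{-|\mathscr T|}\exp(w\ln\Lambda_n+o(N)).\tag{4}$$

Select each value uniformly at random from its list, stopping if a list is empty. Each restriction with the given $\mathscr H$ and $\mathscr T$ is produced with probability $\prod_As(A)^{-1}$. So the right side of (4) bounds the number of these restrictions. Finally, sum over $\mathscr H$ and $\mathscr T$, using $\sum_{\mathscr T}L^{-|\mathscr T|}\le(1+1/L)^N=e^{o(N)}$. ∎

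Let $\mathscr W$ be the family of menus whose chosen item is unstable. It is a union of cells of every filter $\Gamma$ for $c$, because $c$ is constant on cells. If $A\notin\mathscr W$ and $y\in A\setminus c(A)$, then $c(A\setminus y)=c(A)$. Thus replacing $\Gamma(A)$ by $\{c(A)\}$ for all $A\notin\mathscr W$ gives a filter for $c$ below $\Gamma$. An irreducible filter is therefore determined by its restriction to $\mathscr W$, and Lemma 2 applies. ∎

***Proof of Theorem 2(ii).*** By (i), we only need the lower bound. We construct many filters for $c$, no two of which lie above the same filter for $c$. The omitted item is selected by a check sum, as in the codes of Hamming (1950).

*Notation.* Let $k=\lfloor n/4\rfloor$ and $r=\lceil\log_2n\rceil$. Let $q$ be the least prime with $q\ge L$. By the prime number theorem, $q/L\to1$. Give each item $y$ a nonzero *label* $h(y)\in\mathbb Z_q$, using the $q-1$ labels as equally as possible. Put $h(B)=\sum_{y\in B}h(y)$.

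Let $Q$ be the set of unstable items among the $r$ best. For $x\in Q$, let $Y_x$ be the set of items worse than $x$, and fix a menu $A_x$ with $c(A_x)=x$ and $S_{A_x}\ne\varnothing$. Since $c$ maximizes $\rhd$ on menus with more than $k$ items, $|A_x|\le k+1$. Let $T_x=\Gamma_\rhd(A_x)\setminus x$. Then $T_x\subseteq Y_x$ and $|T_x|\le k$.

*The filters.* For $x\in Q$ and $B\subseteq Y_x$, define:

(a) if $|B\setminus T_x|=k$, then $\Gamma(x\cup B)=x\cup(B\setminus T_x)$;

(b) if $|B\setminus T_x|\ge k+2$ and some item of $B$ has label $h(B)$, then $\Gamma(x\cup B)=x\cup(B\setminus y)$, where $y$ is any such item.

Set $\Gamma=\Gamma_\rhd$ on all other menus.

Every choice of the items $y$ gives an attention filter. In (a), removing an item of $T_x$ preserves both the rule and its value. In (b), we have $h(B\setminus y)=0$ and $|(B\setminus y)\setminus T_x|\ge k+1$, so neither rule applies to $x\cup(B\setminus y)$, and this menu is fully considered. Any other menu with more than $k$ items is fully considered too. On menus with at most $k$ items, $\Gamma$ equals $\Gamma_\rhd$. Moreover, $c(A)\in\Gamma(A)\subseteq\Gamma_\rhd(A)$ for all $A$, so $(\Gamma,\rhd)$ explains $c$.

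Let $\ell=(1-1/L)n/(2q)$. For $x\in Q$ and $B\subseteq Y_x$, call $x\cup B$ *free* if $h(B)\ne0$, $|B\setminus T_x|\ge n/3$, and every nonzero label occurs at least $\ell$ times in $B$. Rule (b) applies to each free menu and offers at least $\ell$ options.

*Claim. If $\Gamma'\le\Gamma$ is a filter for $c$, then $\Gamma'=\Gamma$ on free menus.*

Let $x\cup B$ be free. Write $\Gamma'(x\cup B)=x\cup K$ with $K\subseteq B$, and let $D=B\setminus K$. The set $D$ is nonempty, and we must show that $|D|=1$. By Lemma 1(ii),
$$K\subseteq\Gamma(x\cup K\cup E)\qquad\text{for all }E\subseteq D.\tag{5}$$

*Step 1: $K\ne\varnothing$.* Otherwise take $E\subseteq B\setminus T_x$ with $|E|=k$. Lemma 1(i) gives $\Gamma'(x\cup E)=x$. Rule (a) and Lemma 1(ii) give $\Gamma'(x\cup E\cup T_x)=x$, and so $\Gamma'(x\cup T_x)=x$. Since $\Gamma'\le\Gamma_\rhd$ and $\Gamma_\rhd(A_x)=x\cup T_x$, we obtain $\Gamma'(A_x)=x$. This contradicts $S_{A_x}\neq\varnothing$.

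*Step 2: every label occurs fewer than $q$ times in $D$.* Suppose that $g'$ occurs at least $q$ times. We may assume that some item of $K$ has a label $g\ne g'$. Indeed, if all items of $K$ have label $g'$, then any other nonzero label occurs at least $\ell\ge q$ times in $D$ and can replace $g'$.

Delete from $D$ all items with label $g$. Since $q$ is prime, we can then delete fewer than $q$ items with label $g'$ so that the remaining set $E$ satisfies $h(K\cup E)=g$. Moreover,
$$|(K\cup E)\setminus T_x|\ge n/3-\lceil n/(q-1)\rceil-q\ge k+2.$$
So rule (b) omits from $x\cup K\cup E$ an item of $K\cup E$ with label $g$. This item lies in $K$, against (5).

*Step 3: $|D|=1$.* By Step 2, $|D|<q^2$. So $K$ contains every nonzero label, and it has at least $k+2$ items outside $T_x$. Thus, for $E\subseteq D$, rule (b) applies to $x\cup K\cup E$ whenever $h(K\cup E)\ne0$. By (5), the omitted item then lies in $E$. Taking $E=\varnothing$ gives $h(K)=0$.

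Next take $E=yz$ for distinct $y,z\in D$. If $h(y)+h(z)\ne0$, this sum must equal $h(y)$ or $h(z)$. That is impossible, because labels are nonzero. So any two items of $D$ have opposite labels. As $q$ is odd, $|D|\le2$. Finally, $|D|=2$ would give $h(B)=0$, whereas $x\cup B$ is free. This proves the claim.

*Counting.* Let $f$ be the number of free menus. Each $\Gamma$ lies above an irreducible filter, so the claim gives $I(c)\ge\ell^f$.

Let $B$ be a uniformly random subset of $Y_x$. Each nonzero label occurs at least $\lfloor n/(q-1)\rfloor-r\ge n/q$ times in $Y_x$, and $|Y_x\setminus T_x|\ge3n/4-r$. By Hoeffding's inequality, the two size conditions in the definition of a free menu fail with probability $O(1/n)$. With $\omega=e^{2\pi i/q}$,
$$\Big|\Pr[h(B)=0]-\frac1q\Big|=\Big|\frac1q\sum_{j=1}^{q-1}\prod_{y\in Y_x}\frac{1+\omega^{jh(y)}}2\Big|\le\cos(\pi/q)^{|Y_x|}=O(1/n).$$

A menu counted by $w(c)$ has its best item in $Q$, unless it has at most $k$ items or misses the $r$ best items. There are $O(N/n)$ such exceptions. Therefore
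$$f\ge(1-1/q)\,w(c)-O(N/n).$$
Since $\ln\ell=\ln(n/(2L))+o(1)$ and $(\ln\ell)/q\to1$, we conclude that
$$\ln I(c)\ge f\ln\ell\ge w(c)\ln\Lambda_n-o(N).\qquad∎$$

***Proof of Corollary 1.*** Suppose that $c$ differs from a rationalizable choice $c_0$ only on a family $\mathscr M$ of at most $t$ menus. Let $y\in S_A$. Either $A\in\mathscr M$, or $c(A)=c_0(A)=c_0(A\setminus y)$ and $A\setminus y\in\mathscr M$. So every unstable item equals $c(B)$ or $c_0(B)$ for some $B\in\mathscr M$. There are at most $2t$ such items, and at most $(1-4^{-t})N$ menus contain one of them. Theorem 2(i) gives the upper bound.

For the lower bound, let $x_1\rhd\dots\rhd x_n$ and $s=\min\{t,\lceil\log_2n\rceil\}$. For $i\le s$, let $c$ select $x_{2i}$ from $A_i=\{x_{2i-1},x_{2i},x_n\}$. Let $c$ select the best item elsewhere. Then (1) holds.

Removing $x_n$ from $A_i$ shows that $x_{2i}$ is unstable. Removing $x_{n-1}$ from $A_i\cup x_{n-1}$ shows that $x_{2i-1}$ is unstable. Hence
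$$w(c)\ge(1-4^{-s})N\ge(1-4^{-t})N-N/n^2,$$
and Theorem 2(ii) applies. ∎

***Proof of Corollary 2.*** The upper bound is Lemma 2 with $\mathscr W=\mathscr X$. The lower bound is Corollary 1 with $t=n$. ∎

***Proof of Theorem 3.*** Fix $x_1\rhd\dots\rhd x_n$, and draw $c$ uniformly from the set $\mathscr C$ of choices satisfying (1). We show that $I(c)\ge2^{\Omega(N)}$ with probability $1-e^{-\Omega(N)}$. This suffices, because the choices with limited attention are the union of $n!=e^{o(N)}$ relabelings of $\mathscr C$.

*Types.* Let $U=\{x_1,x_2,x_3\}$ and $Y=X\setminus U$. Rank a new symbol $*$ below $U$. A *type* is a map $\tau$ on the subsets $V$ of $U$ such that $\tau(V)\in V\cup\{*\}$, and $\tau(V\setminus y)=\tau(V)$ whenever $y\in V$ and $y\rhd\tau(V)$. Let $a$ be the number of types.

Let $c'$ be the restriction of $c$ to the menus $B\subseteq Y$. Define $\tau_B(V)=c(V\cup B)$ if this item is in $U$, and $\tau_B(V)=*$ otherwise. In the latter case $c(V\cup B)=c'(B)$, by (1). Thus a member of $\mathscr C$ corresponds bijectively to a choice on $U$ satisfying (1), a choice $c'$ on $Y$ satisfying (1), and an assignment of types to the menus of $Y$ such that
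$$\tau_B(V)=*\ \Longrightarrow\ \tau_{B\setminus y}(V)=*\qquad\text{whenever }y\in B\text{ and }y\rhd c'(B).\tag{6}$$
The choice on $U$ is independent of the rest, and we ignore it.

Partition the menus of $Y$ into the cells of $\Gamma_\rhd$. Condition (6) only links menus in the same cell. Each cell contains exactly one *root*, that is, a menu whose best item is chosen. The family of roots determines $c'$, because $c'(B)=c'(B\setminus\max(B,\rhd))$ when $B$ is not a root.

*There are many cells.* Let $\gamma>0$ be a small constant. At most $(e/\gamma)^{\gamma N}$ choices $c'$ have fewer than $\gamma N$ roots. For such a $c'$, at least $(1/16-\gamma)N$ menus $B\subseteq Y$ contain $x_4$ and are not roots. The pairs $\{B,B\setminus x_4\}$ are disjoint, and on each of them (6) excludes at least one of the $a^2$ pairs of types. By contrast, if $c'$ maximizes $\rhd$, then every assignment of types is allowed. So the probability of having fewer than $\gamma N$ cells is at most
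$$(e/\gamma)^{\gamma N}(1-a^{-2})^{(1/16-\gamma)N}.$$
This is $e^{-\Omega(N)}$ if $\gamma$ is small enough.

*There are many ambiguous menus.* Condition on a choice $c'$ with at least $\gamma N$ cells. At least $\gamma N/2$ of them have at most $2/\gamma$ members. The assignments of types to different cells are independent, and each is uniform among those satisfying (6).

Let $\tau_0$ be the type with value $*$ on $\varnothing$ and on $\{x_1\}$, which selects the best item from every other $V$. Constant assignments satisfy (6). So each of the small cells receives the constant type $\tau_0$ with probability at least $a^{-2/\gamma}$. By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$ the family $\mathscr B=\{B:\tau_B=\tau_0\}$ has $\Omega(N)$ members.

For $B\in\mathscr B$, the item $x_1$ is chosen from $U\cup B$, $x_1x_2\cup B$, and $x_1x_3\cup B$, but not from $x_1\cup B$. Modify $\Gamma_\rhd$ by omitting exactly one of $x_2,x_3$ from $U\cup B$, for each $B\in\mathscr B$. Every menu from which $x_1$ is chosen forms a cell of $\Gamma_\rhd$ by itself, so all $2^{|\mathscr B|}$ modifications are filters for $c$.

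Suppose that a filter $\Gamma'$ for $c$ lies below two modifications that differ at $U\cup B$. Then $\Gamma'(U\cup B)\subseteq x_1\cup B$, and Lemma 1(i) gives $c(x_1\cup B)=x_1$, which is false. Hence $I(c)\ge2^{|\mathscr B|}$. ∎

***Proof of Theorem 4.*** If $|A|\equiv2\pmod3$, removing the best item of $A$ does not change the choice. So $c^\circ$ satisfies (1).

Let $(\Gamma,\succ)$ be any explanation of $c^\circ$. The words "best" and "second best" refer to $\rhd$, and $u$ denotes the best item of $X$. We examine the menus with at least three items, with congruences modulo 3.

1. If $|A|\equiv0$, removing any unchosen item changes the choice, so $\Gamma(A)=A$. In particular, $x\rhd y\rhd z$ implies $x\succ y$.
2. If $|A|\equiv2$, let $x$ and $y$ be the best and second best items of $A$. All other items belong to $S_A$, and $x\succ y=c^\circ(A)$ by case 1. So $\Gamma(A)=A\setminus x$.
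3. If $|A|\equiv1$ and $u\notin A$, then $\Gamma(A\cup u)=A$ by case 2. So $\Gamma(A)=A$.
4. If $|A|\equiv1$ and $u\in A$, then $u$ is chosen, but it is no longer chosen after the removal of any two other items. So $\Gamma(A)$ omits at most one item.

Let $\mathscr G$ be the family of maps that take the values found in cases 1–3, omit exactly one item other than $u$ in case 4, and contain only the chosen item when $|A|\le2$. We have shown that every filter for $c^\circ$ lies above a member of $\mathscr G$.

Each member of $\mathscr G$ is an attention filter. Indeed, it omits at most one item from each menu, and removing that item leads to a singleton or to a menu in case 1 or 3. Together with $\rhd$, it explains $c^\circ$.

All members of $\mathscr G$ have the same cardinality at each menu, so they are pairwise incomparable. Hence they are exactly the irreducible filters, and all of them are smallest.

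For each positive multiple $j$ of 3, case 4 covers $\binom{n-1}j$ menus of size $j+1$, each with $j$ options. This gives the product formula. There are $N/6+O(1)$ such menus in total, and all but $O(N/n)$ of them have $|j-n/2|\le n^{2/3}$. The asymptotic formula follows. ∎
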